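# A Limit to the Convergence Speed of the Fully Symmetric PCA Learning Rule M2S

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fully symmetric learning rule M2S has a weight factor $\alpha$ which accelerates convergence when two principal eigenvalues differ by a small gap $\delta$. Linearization at the desired fixed points suggests that a large enough $\alpha$ removes the slow-down altogether. We show that this is false whenever the network has fewer units than inputs. For a close pair of leading eigenvalues and uniformly random initial weights, we determine the limit distribution of the convergence time as $\delta\to0$, in every regime of $\alpha$. The time is of order $1/((1+\alpha)\delta^2)+1/\delta$. Saturation begins at $\alpha^*=(\lambda_1+\lambda_2)/(\lambda_1-\lambda_2)$, and the best attainable distribution is a hyperbolic-secant law on the time scale $1/(\lambda_1^2-\lambda_2^2)$. The cause is a slight tilt out of the principal subspace, by which the network decorrelates its outputs without finding the eigenvectors.

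## 1 Introduction

Möller (2020a) derived learning rules for principal component analysis (PCA) in which all units carry out the same computation. These rules are slow if two principal eigenvalues nearly coincide. As a remedy, Möller (2020b) added a penalty on the correlations between the outputs, weighted by a factor $\alpha$. The resulting rule, M2S, became faster with growing $\alpha$ in simulations. That report leaves the choice of $\alpha$ open. It also notes that a matrix $D'_\alpha$ in the rule can become singular, but does not study the consequences.

Here we ask how much can be gained from $\alpha$ if numerical stability is no concern. We work in continuous time, where $\alpha$ may be arbitrarily large. For $\alpha\ge\delta^{-2}$, all decay rates at the desired fixed points are bounded below independently of the gap $\delta$, so one would expect the problem to disappear. We prove that the time needed from a random start is nevertheless of order at least $1/\delta$, and we find its exact limit distribution. The speed is limited because $D'_\alpha$ is driven to a nearly singular matrix and held there.

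With as many units as inputs, M2S is a time-rescaled form of the flow of Chu and Driessel (1990) and Wegner (1994), and no such limit exists. For rules with fixed, distinct weight factors (Brockett, 1991; Xu, 1993), convergence was analyzed by Yoshizawa et al. (2001), and bounds on the convergence time are given by Yoshizawa (2026). Lipshutz and Lipshutz (2026) study the global stability of a network which learns only the principal subspace. None of these flows has a decorrelation penalty of variable strength. We know of no earlier result on the convergence time of M2S that is uniform in $\alpha$.

Section 2 fixes the notation. Section 3 recalls M2S and explains the mechanism. The result is stated in section 4 and proved in sections 5 and 6. Sections 7 and 8 contain a discussion and conclusions. Appendix A states the standard theorems we use, and appendix B treats a singular set which arises in section 5.

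## 2 Notation

The network has $n$ inputs and $m$ units, with $2\le m<n$. The time constant is $\tau=1$. The rule commutes with orthogonal changes of the input coordinates, so we take the eigenvectors $v_i$ as coordinate axes:
$$C=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad \lambda_{1,2}=\lambda\pm\tfrac\delta2,\qquad \lambda>\lambda_3>\dots>\lambda_n>0 .$$
Only $\delta$ and $\alpha\ge0$ vary. The *leading plane* is the span of $v_1,v_2$.

| Symbol | Meaning |
|---|---|
| $W=(w_1,\dots,w_m)$ | weight matrix on the Stiefel manifold $W^TW=I$ |
| $S=W^TCW$ | covariance matrix of the outputs |
| $D=\operatorname{diag}(d_j)$ | diagonal part of $S$ |
| $X=-\alpha(S-D)$ | scaled off-diagonal part, with $x=X_{12}$ |
| $D'=D+X$ | Möller's matrix $D'_\alpha$ |
| $T=CW-WS$, $R=T^TT$ | residual and its Gram matrix; $W^TT=0$ |
| $q$, $p$ | $q=S_{12}$; $p$ is the vector of the other $S_{jk}$, $j<k$ |
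| $U_\varphi$ | rotation of the leading plane by the angle $\varphi$ |
| $I_{n,m}$ | first $m$ columns of the unit matrix |
| $\operatorname{sat}(y)$ | the point of $[-1,1]$ nearest to $y$ |

Matrix norms are Frobenius norms, and $[A,B]=AB-BA$. Gradients and lengths of tangent vectors refer to the canonical metric, in which $WA+W_\perp B$ has squared length $\frac12\|A\|^2+\|B\|^2$ (Edelman et al., 1998). Positive constants $c,K$ and the constants in $O(\cdot)$ never depend on $\alpha$, $\delta$, $t$, or the small parameters $\eta,\zeta$ introduced below.

## 3 The Learning Rule M2S

### 3.1 Gradient Form

The rule is
$$\dot W=CWD'-WD'S=TD'+W\Omega,\qquad \Omega=[S,D']=(1+\alpha)[S,D].\tag{1}$$
For a constant symmetric matrix $Z$ we have
$$\nabla\,\tfrac12\operatorname{tr}(ZS)=CWZ-WZS=TZ+W[S,Z].\tag{2}$$
Hence (1) is a gradient flow:
$$\dot W=\nabla J=\nabla f+\sum_{j<k}X_{jk}\nabla S_{jk},\qquad J=f-\frac\alpha2\sum_{j<k}S_{jk}^2,\qquad f=\frac14\sum_jd_j^2 .\tag{3}$$
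By eigenvalue interlacing, $f\le\frac14\|S\|^2\le f_{\max}=\frac14\sum_{j\le m}\lambda_j^2$. The *deficit* $\mathcal E=f_{\max}-J$ is therefore nonnegative, and $\dot{\mathcal E}=-|\dot W|^2$.

Using $W^TCT=R$, we obtain from (1)
$$\dot S=RD'+D'R+[S,\Omega],\qquad T^T\dot T=T^TCTD'+R(\Omega-D'S).\tag{4}$$
For $\alpha>0$ put $\beta=1+1/\alpha$. Then $S=D-X/\alpha$ and $\Omega=\beta[D,X]$, so for $j\ne k$
$$-\frac{\dot X_{jk}}\alpha=(RD'+D'R)_{jk}+\beta(d_j-d_k)^2X_{jk}+\frac\beta\alpha\sum_l(d_j+d_k-2d_l)X_{jl}X_{lk}.\tag{5}$$

### 3.2 Behavior in the Principal Subspace

The second-order expansion of $J$ in Möller (2020b) gives the decay rates at a desired fixed point. They are $(1+\alpha)(\lambda_j-\lambda_k)^2$ for $j<k\le m$, and $\lambda_j(\lambda_j-\lambda_l)$ for $j\le m<l$. The only rate which can be small is $(1+\alpha)\delta^2$. It belongs to the invariant circle $W=U_\varphi I_{n,m}$, on which
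$$q=q_0:=-\tfrac\delta2\sin2\varphi,\qquad \dot\varphi=-\tfrac12(1+\alpha)\delta^2\sin2\varphi\cos2\varphi.\tag{6}$$
On this circle the speed grows without bound as $\alpha\to\infty$.

### 3.3 Tilt and Additional Fixed Points

This subsection serves as motivation and is not used in the proof. Tilt $w_1,w_2$ by small angles $\theta_1,\theta_2$ towards a minor eigenvector $v_l$, $l>m$. To leading order, this subtracts $u=(\lambda-\lambda_l)\theta_1\theta_2$ from $q$. It lowers $f$ by $\frac\lambda2(\lambda-\lambda_l)(\theta_1^2+\theta_2^2)$, which is at best $\lambda|u|$. With an optimal tilt, the correlation $q_0$ therefore costs only
$$\min_u\Big\{\lambda|u|+\frac\alpha2(q_0-u)^2\Big\}.$$
This is the loss function of Huber (1964). Its slope is at most $\lambda$, whatever the value of $\alpha$. The passage from a product of two parameters to an absolute value is familiar from sparse regression (Hoff, 2017).

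The tilt first pays off at $\varphi=\pi/4$, where it produces exact fixed points. Let $y$ be a unit vector in the span of $v_1,v_l$, and let $\mu=y^TCy$. Take $w_{1,2}=(y\pm v_2)/\sqrt2$ and $w_k=v_k$ for $k\ge3$. Then $\Omega=0$, and $TD'=0$ holds if $(1+\alpha)(\mu+\lambda_2)=2\alpha\mu$. This equation has a solution $\lambda_2<\mu<\lambda_1$ exactly if
$$\alpha>\alpha^*=\frac{\lambda_1+\lambda_2}{\lambda_1-\lambda_2}.$$
So the additional fixed points with $T\neq0$, whose possibility Möller pointed out, do exist.

## 4 Convergence Time

We measure the largest angle between a principal eigenvector and its nearest estimate. For $0<\varepsilon<\pi/4$, the convergence time is the time after which this angle stays at most $\varepsilon$:
$$\psi(W)=\max_{i\le m}\min_{j\le m}\arccos|v_i^Tw_j|,\qquad t_\varepsilon=\inf\{t\ge0:\ \psi(W(t'))\le\varepsilon\text{ for all }t'\ge t\}.$$
Section 3.3 suggests replacing (6) by
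$$\dot\varphi=-\lambda\delta\cos2\varphi\,\operatorname{sat}(a\sin2\varphi)=-\omega\,g_a(\varphi),\tag{7}$$
where
$$a=\frac{(1+\alpha)\delta}{2\lambda},\qquad\omega=\lambda\delta\min(a,1),\qquad g_a(\varphi)=\cos2\varphi\,\operatorname{sat}\big(\max(a,1)\sin2\varphi\big).$$
We set $g_\infty(\varphi)=\cos2\varphi$ for $0<\varphi<\pi/4$.

**Theorem.** *Let $W(0)$ be uniformly distributed on the Stiefel manifold. Let $\delta\to0$, and let $\alpha\ge0$ vary such that $a\to a_\infty\in[0,\infty]$. Then, in distribution,*
$$\omega\,t_\varepsilon\ \longrightarrow\ \int_\varepsilon^{\max(\Phi,\varepsilon)}\frac{d\varphi}{g_{a_\infty}(\varphi)},\qquad\Phi\text{ uniform on }[0,\pi/4].$$

For $a_\infty\le1$ this says that $(1+\alpha)\delta^2t_\varepsilon$ tends to $\log^+(\tan2\Phi/\tan2\varepsilon)$, so the full factor $1+\alpha$ is gained. For larger $\alpha$ the gain saturates.

**Corollary.** *For every $y>0$,*
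$$\lim_{\delta\to0}\ \sup_{\alpha\ge0}\ \Pr\Big\{t_\varepsilon\le\frac y{\lambda_1^2-\lambda_2^2}\Big\}=\frac2\pi\arctan\sinh\big(y+\operatorname{arsinh}\tan2\varepsilon\big).$$
*Every choice $\alpha\ge\alpha^*/\sin2\varepsilon$ attains this limit.*

*Proof.* Every sequence $(\delta,\alpha)$ with $\delta\to0$ has a subsequence along which $a$ converges in $[0,\infty]$. Note that $\lambda_1^2-\lambda_2^2=2\lambda\delta$. If $a_\infty=0$, then $\omega/\delta\to0$, and the upper limit of the probability is at most $\Pr\{\Phi\le\varepsilon\}$. If $a_\infty>0$, the limit of $2\lambda\delta t_\varepsilon$ is
$$\int_\varepsilon^{\max(\Phi,\varepsilon)}\frac{2\,d\varphi}{\cos2\varphi\,\min(1,a_\infty\sin2\varphi)}\ \ge\ \big(\operatorname{arsinh}\tan2\Phi-\operatorname{arsinh}\tan2\varepsilon\big)^+,$$
with equality if $a_\infty\sin2\varepsilon\ge1$. The right-hand side has the stated distribution function, which is continuous for $y>0$. ∎

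As $\varepsilon\to0$, the optimal law has the density $2/(\pi\cosh y)$ on $y>0$. Its median corresponds to the time $\log(1+\sqrt2)/(\lambda_1^2-\lambda_2^2)$.

To prove the theorem, it suffices to treat sequences $(\delta,\alpha)$ along which $\alpha$ also has a limit $\alpha_\infty\in[0,\infty]$. We fix such a sequence.

## 5 Approach to the Principal Subspace

### 5.1 Decorrelated Weight Matrices

In sections 5.1 and 5.2 we set $\delta=0$. We use three nested compact sets:

- $\mathcal D$ consists of all $W$ with $S=D$.
- $\Sigma\subset\mathcal D$ consists of those with two columns in the leading plane.
- $\mathcal M\subset\Sigma$ consists of those whose other columns are $\pm v_3,\dots,\pm v_m$ in some order.

The set $\mathcal M$ is a finite union of circles, and it is exactly the set where $f=f_{\max}$.

**Lemma 1.** *Let $W\in\mathcal D$. Let $Z\ne0$ be symmetric with $TZ=0$ and $[D,Z]=0$, and suppose that its diagonal sums to zero over each group of equal $d_j$. Then $W\in\Sigma$, and $Z$ vanishes outside the $2\times2$ block belonging to the columns in the leading plane.*

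*Proof.* The matrix $Z$ is block diagonal, with one block for each value $d$ of the $d_j$. A nonzero block is symmetric and traceless, so its rank is at least two. Since $CWZ=WDZ$, the corresponding columns of $WZ$ span at least two dimensions of the eigenspace of $C$ for $d$. Hence $d=\lambda$. Finally, $d_j=\lambda$ holds only if $w_j$ lies in the leading plane. ∎

By (2) and Lemma 1, the gradients $\nabla S_{jk}$, $j<k$, are linearly independent on $\mathcal D^*=\mathcal D\setminus\Sigma$. Thus $\mathcal D^*$ is a manifold. For a covariance matrix with simple spectrum, the same proof shows that no such $Z$ exists, so all of $\mathcal D$ is a manifold. For $m=n-1$ this is essentially the smoothness theorem for isospectral arrow matrices of Ayzenberg and Buchstaber (2021).

### 5.2 Fast and Slow Flow

For large $\alpha$ the motion has two stages, as in Katzenberger (1991) and Li et al. (2022). The *fast flow* is the gradient flow of $-\frac14\|S-D\|^2$. The *slow flow* is the gradient flow of $f$ on $\mathcal D^*$:
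$$\dot W=T(D+X^*)+W[D,X^*].\tag{8}$$
Here $X^*(W)$ is the symmetric matrix of Lagrange multipliers, with zero diagonal. It solves (5) with the left-hand side and $1/\alpha$ replaced by zero.

Call a fixed point *unstable* if the linearization has a positive eigenvalue.

**Lemma 2.** *The following are unstable: the fixed points of M2S outside $\mathcal M$, those of the fast flow outside $\mathcal D$, and those of the slow flow on $\mathcal D^*$. For a covariance matrix with simple spectrum, so are the fixed points of the slow flow which do not span the principal subspace.*

*Proof.* At a fixed point of M2S or of the fast flow, $[S,D]=0$. If $S\ne D$, there are $j\neq k$ with $S_{jk}\ne0$ and $d_j=d_k=d$. Rotating these two columns by $\theta$ preserves $\|S\|$ and changes $d_j,d_k$ to $d\pm S_{jk}\sin2\theta$. Both objective functions then have a positive second derivative.

At a fixed point of M2S with $S=D$, or of (8) with $X^*=0$, we have $TD=0$, so the columns are eigenvectors. Unless they span the principal subspace, one of them can be turned towards an unused eigenvector with a larger eigenvalue. This curve stays in $\mathcal D$, and $f$ has a positive second derivative along it.

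There remain the fixed points of (8) with some $X^*_{jk}\ne0$. Here $d_j=d_k$. Let $G_\theta$ be the rotation of columns $j,k$. The curve $WG_\theta$ lies in $\mathcal D^*$ for small $\theta$, and $f$ is constant on it. If the Hessian were negative semidefinite, the tangent of this curve would lie in its kernel. Differentiating (8) along the curve would then give
$$TZ+W[D,Z]=0,\qquad Z=\frac d{d\theta}\Big|_{\theta=0}G_\theta X^*(WG_\theta)G_\theta^T .$$
Both terms vanish because $W^TT=0$. Moreover, $Z_{jj}=-Z_{kk}=\pm2X^*_{jk}\ne0$, and the other diagonal entries are zero. This contradicts Lemma 1. ∎

At $\Sigma$, the set $\mathcal D$ is singular and linearization is not sufficient. The next lemma is proved in appendix B. Its proof needs $n>m$.

**Lemma 3.**

*(a) The points whose fast trajectory converges to a point of $\Sigma$ form a null set.*

*(b) The matrix $X^*$ is bounded on $\mathcal D^*$, and slow trajectories remain in $\mathcal D^*$ for all $t\ge0$.*

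*(c) The points whose slow trajectory converges to a point of $\Sigma\setminus\mathcal M$ form a null set in $\mathcal D^*$.*

### 5.3 Limit Trajectory

We return to the solutions $W(t)$ of (1) along our sequence $(\delta,\alpha)$. The labels (A1)–(A4) refer to appendix A.

**Lemma 4.** *For almost every $W(0)$, the solution $W(t)$ converges for each $t>0$ to a limit $W^*(t)$. As $t\to\infty$, $W^*(t)$ tends to a point $W^*_\infty\in\mathcal M$, and $\Phi=\psi(W^*_\infty)$ is uniform on $[0,\pi/4]$. If $\alpha_\infty=\infty$, then $W^*$ is a slow trajectory and $X(t)\to X^*(W^*(t))$.*

*Proof.* If $\alpha_\infty<\infty$, let $W^*$ solve (1) with $\delta=0$ and $\alpha=\alpha_\infty$. It converges almost surely to a point of $\mathcal M$ by (A1), (A2) and Lemma 2.

Let $\alpha_\infty=\infty$. By (A1), (A2) and Lemmas 2 and 3(a), the fast trajectory of $W(0)$ converges almost surely to a point of $\mathcal D^*$. Near $\mathcal D^*$, the map to this limit point is a $C^1$ submersion by (A3). The limit point therefore avoids any given null set of $\mathcal D^*$ almost surely. Let $W^*$ be the slow trajectory which starts there. By (A1), (A2) and Lemmas 2 and 3, it converges almost surely to a point of $\mathcal M$.

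We apply (A4) to the variable $(W,\delta)$, with $\dot\delta=0$. This gives $W(t)\to W^*(t)$ locally uniformly for $t>0$, without any condition on $\alpha\delta$. By (3), the vector of the $X_{jk}$ obeys
$$\dot X=-\alpha(\mathcal GX+\gamma),$$
where $\mathcal G$ is the Gram matrix of the $\nabla S_{jk}$ and $\gamma_{jk}=\langle\nabla S_{jk},\nabla f\rangle$. On $[t/2,t]$ both coefficients converge uniformly, and $\mathcal G$ is uniformly positive definite. Since $X(t/2)=O(\alpha)$, variation of constants gives $X(t)\to-\mathcal G^{-1}\gamma=X^*$.

In both cases the map $W(0)\mapsto W^*_\infty$ commutes with the rotations $U_\varphi$, because these commute with $C$ at $\delta=0$. The distribution of $W^*_\infty$ is thus invariant under them, and $\Phi$ is uniform. ∎

We now fix such a $W(0)$ with $\Phi\notin\{\varepsilon,\pi/4\}$. After permuting the columns and changing signs of columns and coordinate axes, we have $W^*_\infty=U_\Phi I_{n,m}$. Let $r$ be the distance of $W$ from the circle $\{U_\varphi I_{n,m}\}$.

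### 5.4 Bound on the Off-Diagonal Elements

The next lemma shows that $|x|=\alpha|S_{12}|$ cannot noticeably exceed $\lambda$. This is the value at which the leading block of $D'$ becomes singular.

**Lemma 5.** *For every $\eta>0$ there is a time $t_0$ such that, sufficiently far along the sequence, $W(t_0)$ is within distance $\eta$ of $W^*_\infty$, and for all $t\ge t_0$*
$$r\le\eta,\qquad\mathcal E\le\eta,\qquad|x|\le\lambda+\eta,\qquad|X_{jk}|\le\eta\quad\text{if }\{j,k\}\ne\{1,2\}.\tag{9}$$

*Proof.* Let $\zeta$ be a sufficiently small multiple of $\eta\le1$. The penalty in $J$ equals $\|X\|^2/(4\alpha)$. By Lemma 4, $\mathcal E(t_0)$ thus has a limit along the sequence, and this limit tends to zero as $t_0\to\infty$. The deficit decreases in time and is at least $f_{\max}-f$. For large $t_0$, the trajectory consequently stays in an arbitrarily small neighborhood of the circle. We may assume that $r$, $\mathcal E$, $\|T\|$, $|d_j-\lambda_j|$ and $\delta$ are at most $\zeta$ for $t\ge t_0$. If $\alpha_\infty<\infty$, the bound $\|X\|^2\le4\alpha\mathcal E$ finishes the proof, after decreasing $\zeta$ further.

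Let $\alpha_\infty=\infty$ and $1/\alpha\le\zeta$. We use indices $i\le2$ and $k,l\ge3$, and put
$$\rho^2=R_{11}+R_{22},\qquad\nu=\max_{k,i}|X_{ki}|,$$
with $\nu=0$ if $m=2$. Then $|R_{ki}|\le\zeta\rho$ and $|R_{kl}|\le\zeta^2$. As long as $X$ is bounded, (5) gives
$$\begin{aligned}
-\dot X_{kl}/\alpha&=\beta(d_k-d_l)^2X_{kl}+O(\zeta),\\
-\dot X_{ki}/\alpha&=\beta(d_k-d_i)^2X_{ki}+O\big(\zeta(\rho+\nu)\big),\\
-\dot x/\alpha&=(d_1+d_2)R_{12}+\big(\rho^2+\beta(d_1-d_2)^2\big)x+O\big(\zeta\nu(\rho+\nu)\big).
\end{aligned}\tag{10}$$
The squared differences in the first two lines are at least $c$. In the last line,
$$|(d_1+d_2)R_{12}|\le\lambda\rho^2,\tag{11}$$
because $d_1+d_2\le2\lambda$ and $R$ is positive semidefinite. We claim that for all $t\ge t_0$
$$|X_{kl}|<\eta,\qquad\nu<\rho,\qquad|x|<\lambda+\eta.\tag{12}$$
Since $\rho\le\zeta$, this implies (9).

First consider $W^*(t_0)$. There $\rho>0$, since otherwise $w_1,w_2$ would be eigenvectors for $\lambda$ and the point would lie in $\Sigma$. The bounded matrix $X^*$ satisfies (10) with zero left-hand sides. The three lines give, in turn, $X^*_{kl}=O(\zeta)$, $\nu=O(\zeta\rho)$ and $|X^*_{12}|\le\lambda+O(\zeta)$. By Lemma 4, (12) holds at $t_0$ sufficiently far along the sequence.

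While (12) holds, the first two columns of $D'$, $\Omega$ and $D'S$ are bounded, and their entries in rows $k\ge3$ are $O(\rho)$. The second identity in (4) then gives $|\dot\rho|\le K\rho$, so $\rho$ stays positive. Consider the first time at which an inequality in (12) becomes an equality. By (10) and (11):

- If $|X_{kl}|=\eta$, then $\frac d{dt}|X_{kl}|\le-\alpha(c\eta-K\zeta)<0$.
- If $|X_{ki}|=\rho$, then $\frac d{dt}(|X_{ki}|-\rho)\le-\alpha(c-K\zeta)\rho+K\rho<0$.
- If $|x|=\lambda+\eta$, then $\frac d{dt}|x|\le-\alpha(\eta-K\zeta)\rho^2<0$.

Each case contradicts the choice of that time. ∎

## 6 Separation of the Close Pair

From now on $t\ge t_0$, the bounds (9) hold with a small $\eta$, and $\delta\le\eta$. Constants may also depend on $\varepsilon$, $\Phi$ and $a_\infty$.

### 6.1 Equations for Angle and Distance

Near the circle we use the coordinates
$$W=U_\varphi\exp\begin{pmatrix}A&-B^T\\B&0\end{pmatrix}I_{n,m},\qquad A^T=-A,\quad A_{12}=0,$$
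and write $z=(A,B)$. The rows of $B$ are indexed by $l>m$. Rays in $z$ are geodesics normal to the circle (Edelman et al., 1998). Hence $r^2=\frac12\|A\|^2+\|B\|^2$, the gradient of $r^2/2$ is the radial field $z\cdot\partial_z$, and $\nabla\varphi=\partial_\varphi+O(r)$. It follows that
$$\dot\varphi=\partial_\varphi J+O(r|\dot W|),\qquad r\dot r=z\cdot\partial_zJ.$$

At $z=0$ we have $d_{1,2}=\lambda\pm\frac\delta2\cos2\varphi$, $q=q_0$ and $p=0$. The part of $S$ which is linear in $z$ is $[S|_{z=0},A]$. Since $A_{12}=0$, it contributes neither to the diagonal nor to $q$. Thus
$$u:=q_0-q=O(r^2),\qquad d_1-d_2=\delta\cos2\varphi+O(r^2).$$
We have $\partial_\varphi J=\frac12\operatorname{tr}(D'\partial_\varphi S)$. The matrix $D'$ is bounded by (9), and $\partial_\varphi S$ differs from its value at $z=0$ by $O(\delta r)$. Therefore
$$\dot\varphi=-\delta\cos2\varphi\,\big(x+\tfrac\delta2\sin2\varphi\big)+O\big(\delta r+r|\dot W|\big).\tag{13}$$

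At $\delta=0$, the quadratic part of $f$ in $z$ is $-\frac12Q$, where
$$Q=\sum_{j<k\le m}(\lambda_j-\lambda_k)^2A_{jk}^2+\sum_{j\le m<l}\lambda_j(\lambda_j-\lambda_l)B_{lj}^2\ \ge\ cr^2$$
is evaluated with $\lambda_1=\lambda_2=\lambda$. Taylor expansion gives
$$z\cdot\partial_zf=-Q+O(\eta r^2),\qquad z\cdot\partial_zq=-2u+O(r^3),\qquad z\cdot\partial_zp=p+O(r^2).$$
We insert these into (3). Since $x$ is bounded and $\alpha|p|=O(\eta)$, the error is uniform in $\alpha$:
$$r\dot r=-Q-2xu-\alpha|p|^2+O(\eta r^2).\tag{14}$$

The same expansion gives
$$u=\sum_{l>m}(\lambda-\lambda_l)B_{l1}B_{l2}+O(\|A\|^2+\eta r^2).$$
The entries of $p$ are $(\lambda_j-\lambda_k)A_{jk}+O(\eta r)$, so $\|A\|^2\le K|p|^2+K\eta r^2$. With $2|B_{l1}B_{l2}|\le B_{l1}^2+B_{l2}^2$ we conclude
$$2\lambda|u|\le Q+K|p|^2+K\eta r^2.\tag{15}$$

### 6.2 Effective Equation

**Lemma 6.** *Sufficiently far along the sequence, the following holds. If $t_0\le t_1\le t_2$ and $\varepsilon/2\le|\varphi|\le\pi/4$ on $[t_1,t_2]$, then*
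$$\int_{t_1}^{t_2}\big|\dot\varphi+\omega g_a(\varphi)\big|\,dt\le K\sqrt\eta\;\ell,\qquad\ell=1+\omega(t_2-t_1).$$

*Proof.* All integrals are over $[t_1,t_2]$. By (9), $\int|\dot W|^2\le\eta$.

*Case $a_\infty=0$.* We have $x=-\alpha q_0+\alpha u$, so $xu\ge-\alpha|q_0u|\ge-Kar^2$. Then (14) gives $r\dot r\le-cr^2$, and $r\le\eta e^{-c(t-t_0)}$. Inserting the same expression for $x$ into (13), we get
$$\dot\varphi+\omega g_a(\varphi)=O\big(\alpha\delta r^2+\delta r+r|\dot W|\big).$$
The integral of the right-hand side is $O(\eta)$.

*Case $a_\infty>0$.* Now $\alpha\to\infty$, and $\omega$ is comparable to $\delta$. We have $xu=xq_0+\alpha q^2\ge-K\delta$. Then (14) gives $r\dot r\le-cr^2+K\delta$, and therefore
$$\int r^2\le K\ell,\qquad\int r|\dot W|\le K\sqrt{\eta\ell}.\tag{16}$$
Once $\alpha$ exceeds the constant in (15), equations (14) and (15) combine to
$$2(\lambda|u|+xu)\le-r\dot r+K\eta r^2,\qquad\text{so}\qquad\int(\lambda|u|+xu)\le K\eta\ell.\tag{17}$$

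This inequality determines $x$ on average. Put
$$s=\sin2\varphi,\qquad\xi=\operatorname{sat}(x/\lambda),\qquad\xi_0=\operatorname{sat}(as),\qquad v=\xi/a-s.$$
By (9), $x=\lambda\xi+O(\eta)$. From $u=q_0+x/\alpha$ we get $2u/\delta=v+O(\eta)$, provided $1/\alpha\le\eta$. Since $v$ is bounded, (17) becomes
$$\delta\int(|v|+\xi v)\le K\eta\ell.\tag{18}$$
We claim that
$$|v|+\xi v\ge\tfrac12|s|\,(\xi-\xi_0)^2.\tag{19}$$
By symmetry we may take $s>0$.

- If $\xi\le\xi_0$, the left-hand side is $(s-\xi/a)(1-\xi)$. The second factor is at least $\xi_0-\xi$. The first is at least $\frac s2(\xi_0-\xi)$, because this affine inequality holds at $\xi=-1$ and at $\xi=\xi_0$.
- If $\xi>\xi_0$, then $as<1$. The left-hand side is at least $v=(\xi-\xi_0)/a\ge s(\xi-\xi_0)$, and $\xi-\xi_0\le1$.

This proves (19). Since $|s|\ge\sin\varepsilon$, the Cauchy–Schwarz inequality and (18) give $\delta\int|\xi-\xi_0|\le K\sqrt\eta\,\ell$. Finally, (7) and (13) yield
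$$|\dot\varphi+\omega g_a(\varphi)|\le K\big(\delta|\xi-\xi_0|+\delta\eta+r|\dot W|\big),$$
and (16) completes the proof. ∎

### 6.3 Proof of the Theorem

Choose $\varphi_1$ with $\max(\Phi,\varepsilon)<\varphi_1<\pi/4$, and put
$$F_a(\varphi)=\int_\varepsilon^{|\varphi|}\frac{d\theta}{g_a(\theta)}.$$
On $[\varepsilon/2,\varphi_1]$ we have $c\le g_a\le1$, and $g_a\to g_{a_\infty}$ uniformly. While $|\varphi|$ stays in this interval, Lemma 6 gives
$$\big|F_a(\varphi(t_2))-F_a(\varphi(t_1))+\omega(t_2-t_1)\big|\le K\sqrt\eta\,\big(1+\omega(t_2-t_1)\big).\tag{20}$$
For small $\eta$, the value $|\varphi|$ can therefore rise by at most $K\sqrt\eta$ within this interval, however much time passes. Since $\varphi(t_0)=\Phi+O(\eta)$, it never reaches $\varphi_1$. Consequently $\psi(W)=|\varphi|+O(\eta)$ for all $t\ge t_0$.

If $\Phi<\varepsilon$ and $\eta$ is small, it follows that $t_\varepsilon\le t_0$, so $\omega t_\varepsilon\to0$.

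If $\Phi>\varepsilon$, fix a small $\kappa>0$ and let $\sqrt\eta$ be much smaller than $\kappa$. By (20), $|\varphi|$ reaches the levels $\varepsilon+\kappa$ and $\varepsilon-\kappa$, and both first passage times satisfy
$$\omega(t-t_0)=F_a(\Phi)+O(\kappa).$$
At the first of these times, $\psi>\varepsilon$. From the second onward, $\psi\le\varepsilon$. So $t_\varepsilon$ lies between them. Since $\omega t_0\to0$ and $\kappa$ is arbitrary, $\omega t_\varepsilon\to F_{a_\infty}(\Phi)$.

This holds for almost every $W(0)$, and $\Phi$ is uniform by Lemma 4. ∎

## 7 Discussion

The theorem gives a guideline for $\alpha$ when the gap is small. To leading order, the convergence time falls in proportion to $1/(1+\alpha)$ up to $\alpha^*$. It falls more slowly up to $\alpha^*/\sin2\varepsilon$, and not at all beyond that value. The best order, $1/\delta$, is the time scale of the slowest mode of Xu's rule with fixed weight factors.

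The linearization misses the limit because it describes these trajectories only for $|\varphi|$ below about $\lambda/(\alpha\delta)$. This range shrinks as fast as the local rate grows. Outside it, a tilt of order $\sqrt\delta$ absorbs the excess correlation. One minor eigenvector is enough for this effect. If $n=m$, or if $W(0)$ spans the principal subspace exactly, then $T=0$ in (1), and the convergence time is exactly proportional to $1/(1+\alpha)$.

For the nearby eigenvalues $0.91$ and $0.9$ used by Möller (2020b), we have $\alpha^*=181$. His simulations use $\alpha\le20$ and thus lie below the threshold. We have not run simulations. The limit proved here belongs to the differential equation and is separate from the step-size restrictions of an Euler scheme.

Our result covers constant $\alpha$ and one close pair at the top of the spectrum, and it gives no error bound for a fixed $\delta$. For a cluster of three or more eigenvalues, the reasoning of section 3.3 suggests replacing $\lambda|u|$ by a multiple of the smallest trace of a positive semidefinite matrix with prescribed off-diagonal elements. This is the objective of minimum-trace factor analysis. We have not proved such an extension, and we have not treated an $\alpha$ which depends on $W$.

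## 8 Conclusion

We determined the limit distribution of the convergence time of M2S for two close leading eigenvalues, for all network sizes $2\le m<n$ and all regimes of $\alpha$. The penalty can reduce the time from order $1/\delta^2$ to order $1/\delta$, but no further. At the threshold where saturation begins, additional fixed points with singular $D'_\alpha$ branch off from the principal subspace.

## A Results from Dynamical Systems

**(A1) Convergence.** Consider the gradient flow of a polynomial on a smooth, relatively open part of a compact real algebraic set, in a metric uniformly equivalent to the Euclidean one. Every forward trajectory has finite length and so converges in the algebraic set. This is the usual consequence of the Łojasiewicz inequality, which also holds near singular points (Bolte et al., 2007, Theorem 3.1).

**(A2) Unstable fixed points.** An unstable fixed point of a $C^2$ vector field has a neighborhood such that the points whose forward trajectories stay in it lie in a submanifold of positive codimension (Shub, 1987, Theorem III.7). Countably many such neighborhoods cover all unstable fixed points, and flows preserve null sets. Hence the points which converge to an unstable fixed point form a null set.

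**(A3) Center manifolds.** Let a smooth vector field have a fixed point whose eigenvalues are zero or negative. Then there is a local $C^3$ center manifold, that is, a locally invariant manifold tangent to the generalized kernel. It contains all nearby fixed points. Projection along the strong stable fibers onto any such manifold is a $C^1$ submersion which maps trajectories to trajectories. A trajectory which stays near the fixed point approaches its image (Fenichel, 1979, Theorem 9.1; Chow et al., 1991).

**(A4) Singular perturbation.** Consider $\dot y=\alpha V_0(y)+V_1(y)$ with smooth fields. Let $V_0$ vanish on a manifold, with negative eigenvalues in all transverse directions. The reduced field on this manifold is the projection of $V_1$ along the range of the linearization of $V_0$. Suppose that the $V_0$-trajectory of $y_0$ converges to a point of the manifold, and that the reduced trajectory from this point exists for all $t\ge0$. As $\alpha\to\infty$ and $y(0)\to y_0$, the solution converges to this reduced trajectory, locally uniformly for $t>0$ (Tikhonov's theorem, in the form of Fenichel, 1979).

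## B Behavior Close to the Singular Set

We prove Lemma 3, so $\delta=0$. By compactness and the covering argument in (A2), it suffices to work near one point $\bar W\in\Sigma$, and to consider trajectories which stay near it. We may assume that the first two columns of $\bar W$ lie in the leading plane.

### B.1 Local Structure

Put $P=\lambda I-C$ and $\check W=(w_3,\dots,w_m)$. The matrix $P$ is positive semidefinite, its kernel is the leading plane, and $S=\lambda I-W^TPW$. In particular, $q=-w_1^TPw_2$, $\lambda-d_1$ and $\lambda-d_2$ vanish to second order on $\Sigma$.

By Lemma 1, the gradients of the entries of $p$ are independent at $\bar W$. So $\mathcal N=\{p=0\}$ is locally a manifold, and $\mathcal D=\mathcal N\cap\{q=0\}$. Locally, $\Sigma$ is the Riemannian product of a circle and the set $\mathcal D$ of the smaller problem with $m-2$ units and simple eigenvalues $\lambda_3,\dots,\lambda_n$. Hence $\Sigma$ is a manifold as well.

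At a point of $\Sigma$, each tangent vector of the Stiefel manifold splits into two orthogonal parts. As before, $i\le2<k$.

- The first part keeps $w_1,w_2$ in the leading plane and leaves the entries $S_{ki}$ unchanged.
- The second moves $w_i$ by a vector $y_i$ orthogonal to the leading plane, and $w_k$ by $-\sum_i(w_k^Ty_i)w_i$. Its squared length is $|y_1|^2+|y_2|^2$. To first order it changes only the entries $S_{ki}$, by $-w_k^TPy_i$.

The normal space of $\Sigma$ in $\mathcal N$ is therefore $E\times E$, where $E$ is the space orthogonal to the leading plane and to the columns of $P\check W$. We have $\dim E=n-m>0$. The compression $P_E$ of $P$ to $E$ is positive definite. On $E\times E$, the quadratic part of $q$ is $-y_1^TP_Ey_2$, which is nondegenerate and indefinite. The differential of $f$ vanishes on $E\times E$.

### B.2 Fast Flow

The fast flow is $\dot W=-q\nabla q-p\cdot\nabla p$. We construct a center manifold on which this field is divisible by $q$. With an auxiliary vector $\chi$ of the same size as $p$, consider
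$$\dot W=-qV,\qquad\dot\chi=-dp(V)+\chi\,dq(V),\qquad V=\nabla q+\chi\cdot\nabla p.$$
The points $(W,0)$ with $W\in\Sigma$ are fixed. At $(\bar W,0)$, the first equation has zero linearization. The derivative of the second with respect to $\chi$ is minus the Gram matrix of $\nabla p$. By (A3) there is a center manifold $\chi=h(W)$, with $h=0$ on $\Sigma$.

Put $V_h=\nabla q+h\cdot\nabla p$. Invariance of this graph means
$$-q\,dh(V_h)=-dp(V_h)+h\,dq(V_h),\qquad\text{that is,}\qquad d(p-qh)(V_h)=0.$$
So $V_h$ is tangent to the manifold $\mathcal N_c=\{p=qh\}$, on which the fast flow equals $-qV_h$. At $\bar W$, the tangent space of $\mathcal N_c$ is $\ker dp$, which is the kernel of the linearized fast flow. Thus $\mathcal N_c$ is a center manifold of the fast flow.

The field $V_h$ vanishes on $\Sigma$. Its linearization on $\ker dp$ represents the Hessian of $q$ on that space, which is indefinite. So $\bar W$ is an unstable fixed point of both $V_h$ and $-V_h$ on $\mathcal N_c$.

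A fast trajectory in $\mathcal N_c$ which converges to a point of $\Sigma$ is either constant or has $q\ne0$ throughout. In the latter case it is a reparametrized trajectory of $V_h$ or $-V_h$. It is a complete forward trajectory of that field, since it ends at a zero. By (A2), these trajectories fill a null set of $\mathcal N_c$. Its preimage under the submersion of (A3) is also null. This proves (a).

### B.3 Slow Flow

By the Morse lemma with parameters, $\mathcal N$ has coordinates $(\sigma,b)$ centered at $\bar W$, with $b=(b_1,b_2)\in E\times E$, such that
$$\Sigma=\{b=0\},\qquad q=-b_1^TP_Eb_2,$$
and the metric is Euclidean at the origin. Write $\nabla'$ for gradients in $\mathcal N$. The slow field is the restriction to $\{q=0,\ b\neq0\}$ of
$$\nabla'f+x^*\nabla'q,\qquad x^*=-\frac{dq(\nabla'f)}{|\nabla'q|^2}.\tag{21}$$
Along $\Sigma$, the field $\nabla'f$ is tangent to $\Sigma$. Hence the numerator and denominator of $x^*$ are quadratic forms in $b$ with coefficients smooth in $(\sigma,b)$, and the denominator is positive definite. So $x^*=X^*_{12}$ is bounded. The other multipliers are bounded because the gradients $\nabla p$ are independent. Moreover $|\dot b|\le K|b|$, so $\Sigma$ is not reached in finite time. This proves (b).

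The field (21) extends continuously to $\Sigma$, where it is the gradient of $f|_\Sigma$. For (c) we may therefore assume that $\bar W\notin\mathcal M$ is a critical point of $f|_\Sigma$. By Lemma 2, applied to the smaller problem, the Hessian $H$ of $f|_\Sigma$ has a largest eigenvalue $\mu>0$.

The linearization of $\nabla'f$ at $\bar W$ is symmetric and preserves the tangent space of $\Sigma$, so it also preserves $E\times E$. To find this block, use (2) to write $\nabla'f=CWZ-WZS$. Here $Z-D$ contains the smooth multipliers of the constraint $p=0$. On $\mathcal N$, column $i\le2$ of this expression is
$$-\lambda Pw_i-\sum_{k\ge3}Z_{ki}Pw_k+O(|b|^2).$$
Tangency to $\Sigma$ forces $Z_{ki}=0$ on $\Sigma$, and the vectors $Pw_k$ are orthogonal to $E$. The block is thus $b_i\mapsto-\lambda P_Eb_i$.

The term $x^*\nabla'q$ is homogeneous of degree one in $b$, apart from its smooth coefficients. Freezing these coefficients at the origin changes it by a map whose derivative is $O(|\sigma|+|b|)$. Up to a remainder with arbitrarily small Lipschitz constant near the origin, (21) is therefore
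$$\dot\sigma=H\sigma,\qquad\dot b=-\nabla L_{\bar x(b)}(b),$$
where the gradient is taken at a fixed value of the subscript, and
$$L_\theta(b)=\frac\lambda2\big(b_1^TP_Eb_1+b_2^TP_Eb_2\big)+\theta\,b_1^TP_Eb_2,\qquad \bar x(b)=-\frac{2\lambda\,b_1^TP_E^2b_2}{|P_Eb_1|^2+|P_Eb_2|^2}.$$
We have $|\bar x|\le\lambda$, and each $L_\theta$ with $|\theta|\le\lambda$ is convex. All $L_\theta$ agree on the cone $q=0$. On this cone, $\nabla L_{\bar x(b)}(b)$ is thus a subgradient of the convex function $\max_{|\theta|\le\lambda}L_\theta$. Subgradients are monotone, so the $b$-equation does not increase distances between points of the cone.

Take two slow trajectories in a small neighborhood of the origin. Split their difference $e$ into the component $e_1$ in the eigenspace of $H$ for $\mu$ and the remainder $e_2$. There is a $\mu'$ with $0\le\mu'<\mu$ such that
$$\tfrac12\tfrac d{dt}|e_1|^2\ge\mu|e_1|^2-\kappa|e|^2,\qquad\tfrac12\tfrac d{dt}|e_2|^2\le\mu'|e_2|^2+\kappa|e|^2,$$
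where we can arrange $4\kappa<\mu-\mu'$ by shrinking the neighborhood. If initially $e_2=0\ne e_1$, then $|e_2|\le|e_1|$ persists and $|e_1|$ grows exponentially. The two trajectories cannot both stay in the neighborhood.

The set of points whose trajectories stay in it therefore meets each translate of this eigenspace at most once. In our coordinates, $\mathcal D^*$ is the product of the $\sigma$-domain and the punctured cone. By Fubini's theorem, the set is null in $\mathcal D^*$. This proves (c). ∎
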